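\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Reputation, Disclosure, and the Price of Incentives\\ at High Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An authority can influence an incumbent only by choosing what a later entrant learns about it. We characterize optimal public disclosure, in the authority's preferred equilibrium, as the later markets become large relative to the early one. Entry must increase smoothly with a posterior mean, and the incumbent's loss must be proportional to entry. Types and actions can be multidimensional, monitoring can be noisy, and entry can be nonlinear in beliefs. Under a nondegeneracy condition, the value of unrestricted disclosure converges to that of a mechanism design problem with fines. In that problem, a fine's covariance with the entrant's profit must be nonnegative and carries a single explicit price. Its value bounds welfare at all stakes, and three records approach the bound. We solve it in closed form for the Cournot economy of Khachatryan and Lukyanov with equal markets, sufficiently convex response costs, continuous investment, and a regular type density. With uniform setup costs, a two-record lottery is exactly optimal above a finite stake. At such stakes, shared response costs lower the gain from disclosure when congestion is weak and raise it when congestion is strong. Arbitrarily small departures from uniform setup costs can make the third record necessary.
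\end{abstract}

\section{Introduction}
\label{sec:introduction}

An authority that cannot fine an incumbent can still decide what potential rivals learn about it. A bad record attracts entry, so the prospect of that record disciplines current conduct. The discipline has a side effect. Rivals react only to records that say something about the competition they would meet, and their reaction changes which incumbents face entry. What is the cheapest way to obtain a given incentive from a public record, and which incentives are worth obtaining?

\citet{kl2025} identify this trade-off in a multimarket Cournot model with two types and a binary early investment. Their authority chooses how often to publish the investment and how often to audit the type. They leave unrestricted information design and continuous conduct open. In this paper the authority may question the incumbent in confidence, recommend an action, and publish any random function of what it learns. Types and actions lie in arbitrary compact metric spaces. The main restrictions are that entry is a smooth increasing function of a posterior mean and that the incumbent's loss is proportional to entry. We study high stakes, meaning that the later markets are large relative to the one in which conduct is recorded.

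The main result reduces this problem to mechanism design with money. Every disclosure policy imposes an implicit fine, paid in entry. The fine has nonnegative covariance with the entrant's profit, and producing it has a welfare cost. At high stakes, the least such cost is the covariance multiplied by one number, which we call the price of incentives. The price is computed from the later markets alone. It does not depend on the conduct being regulated, the quality of monitoring, or the shape of the fine. Provided that some incentive-compatible fine has positive covariance, the value of disclosure rises with the stakes to the value of the problem with fines at that price.

The reason is that the authority can give two tasks to different records. One rare record supplies almost all of the covariance, at the posterior where covariance is cheapest. Taken alone, it would place the fine on the wrong types and actions. Two common records correct the incidence. They may reveal a good deal about the type, but they hardly move the statistic on which entry depends. Their incentive effect is of first order in that movement and their remaining welfare cost is of second order. The correction is therefore free in the limit.

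We then solve the Cournot economy with equal markets, sufficiently convex response costs, and a regular type density. Optimal investment has a closed form. With uniform setup costs, no limit is needed: above an explicit stake, a minimum standard combined with a lottery for a public commendation is optimal among all policies. After an arbitrarily small tilt of the setup-cost density, neither two records nor random publication of conduct can approach the optimum.

The last result compares shared and separable response costs under the same conditions, with uniform setup costs. Khachatryan and Lukyanov construct economies with weak congestion in which sharing favors publication, because it strengthens reputational incentives. At high stakes, incentives are plentiful and their price is what matters. Sharing then \emph{lowers} the gain from optimal disclosure when congestion is weak. It raises the gain when congestion is strong. Both conditions are explicit inequalities in the primitives.

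\subsection{Related literature}

Reputation as a deterrent to entry goes back to \citet{krepswilson1982} and \citet{milgromroberts1982}, and \citet{hwangkirby2000} evaluate cost disclosure to an entrant. The product markets, the matched technologies, and the welfare question in our application are due to \citet{kl2025}.

The closest methods come from rating design. \citet{saeedishourideh2026} and \citet{xiao2026} treat expected reputation as a transfer, an idea we also use. They characterize feasible transfers by majorization when pay is linear in a posterior mean and the transfer is monotone in quality. Information in their models has no separate allocative role. \citet{whitmeyer2026} allows nonlinear payoffs and an allocative role for information, with deterministic labels and one-dimensional types. His formula for the cost of distinctions has the same form as \eqref{eq:loss} below. These results hold at all stakes. Ours requires high stakes, but it needs neither linearity nor monotonicity and covers all stochastic records. \citet{dovalsmolin2024} describe all feasible profiles of expected reputational payoffs through a convex hull with one dimension per type. We show that, near no disclosure, the least cost of such a profile depends on one covariance.

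Other ingredients have precedents. \citet{corraodai2023} express incentive compatibility in mediated communication by a covariance condition. \citet{rayosegal2010} and \citet{kcw2025} study gains from pooling dissimilar states, and the latter show that no disclosure is generically suboptimal with three or more states. Our common records resemble the signals of \citet{strackyang2024}, which reveal part of a state while protecting a chosen attribute. \citet{calzolaripavan2006} and \citet{dworczak2020} design disclosure to an aftermarket when money is also available. The virtual-surplus calculation in our application follows \citet{baronmyerson1982}.

Section \ref{sec:model} sets out the design problem, and Section \ref{sec:response} derives its payoffs from Cournot competition. Section \ref{sec:reputation} finds the least cost of a given incentive. Section \ref{sec:policy} characterizes optimal disclosure, and Section \ref{sec:discussion} discusses implications and limits. The appendices verify regularity and allow several entry margins.

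\section{The model}
\label{sec:model}

The players are an authority, an incumbent, and a later entrant. The incumbent privately knows its type $\theta$, drawn from a prior $\mu$ with full support on a compact metric space $\Theta$. All other spaces are standard Borel, and all maps are measurable.

\subsection{The later markets}

Let $B(\theta)$ index the entrant's operating profit against type $\theta$. Write $I=[\min B,\max B]$ and $\bar m=\E B$. If the entrant's posterior mean of $B$ is $m$, expected entry is $P(m)$. The incumbent then loses $M\ell(\theta)P(m)$, and the authority obtains $Mw(m,\theta)$. The \emph{stake} $M>0$ measures the discounted size of the later markets.

\begin{assumption}
\label{ass:later}
The functions $B$ and $\ell$ are continuous, and $B$ is not constant. The function $P$ has a strictly positive Lipschitz derivative on $I$. The functions $w$ and $w_m$ are continuous on $I\times\Theta$, and $w_m$ is Lipschitz in $m$, uniformly in $\theta$.
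\end{assumption}

Full support places $\bar m$ in the interior of $I$. The objective $w$ need not be total surplus, and information may raise or lower its expectation.

\subsection{The early market and public records}

The incumbent first takes an action $y$ in a compact metric space. Its own gain is $g(y,\theta)$ and the authority's gain is $h(y,\theta)$, both continuous. The authority observes evidence $e$, whose distribution given $(y,\theta)$ is exogenous. The evidence may be the action itself, a noisy measure of it, or the result of an audit.

The authority commits to two Markov kernels, $\sigma$ and $\pi$. The incumbent confidentially reports a type $\hat\theta$ and receives a private message $r\sim\sigma(\cdot\mid\hat\theta)$, which includes a recommended action. It then acts. The authority collects the \emph{file} $\xi=(\hat\theta,r,e)$ and publishes a \emph{record} $s\sim\pi(\cdot\mid\xi)$. The entrant sees only the record and forms a belief $\nu_s$, under which $B$ has mean $m_s$.

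A \emph{policy} consists of these kernels and beliefs, subject to two conditions. Beliefs satisfy Bayes' rule under truthful and obedient play, and this play is optimal for every type given the beliefs. By the revelation principle \citep{myerson1982}, policies cover every equilibrium, pure or mixed, of every way of communicating with the incumbent and garbling the evidence. Measuring later welfare relative to an uninformed entrant, the authority obtains
\begin{equation}
 \mathcal W=\E h(y,\theta)+M\,\E[w(m_s,\theta)-w(\bar m,\theta)].
 \label{eq:welfare}
\end{equation}
Let $V_M$ be the supremum of $\mathcal W$ over policies.

\subsection{Fines}

A \emph{scheme} $(\sigma,t)$ replaces the record by a bounded real function $t(\xi)$, which we call a fine. It is \emph{incentive compatible} if truthful and obedient play maximizes the expectation of $g(y,\theta)-\ell(\theta)t(\xi)$ for every type. Adding a constant to the fine changes no incentive. Under truthful and obedient play, put
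\begin{equation}
 S=\Cov\bigl(B(\theta),t(\xi)\bigr).
 \label{eq:S}
\end{equation}

\begin{assumption}
\label{ass:nondegenerate}
Some incentive-compatible scheme has $S>0$.
\end{assumption}

If this assumption fails, Lemma \ref{lem:identity} below implies that no policy can move the entrant's posterior mean on the equilibrium path.

\section{Competitive responses and entry scope}
\label{sec:response}

The leading application is the economy of \citet{kl2025}, here with $n\geq2$ later markets. The type is a response cost $\gamma$, drawn from a compact subset of $(0,\infty)$ with at least two points. The price in market $i$ is $c_0+A_i$ minus total output, where $A_i=\alpha_iA$ and $0<\alpha_i\leq1$. The entrant pays a setup cost $A^2z$ per market. It privately draws $z$, independently of everything else, from a distribution $F$ with a positive Lipschitz density $f$ on $[0,Z]$, where $Z\geq1/9$.

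Both firms have base marginal cost $c_0$, which is large enough not to constrain investment. After entry, and before Cournot competition, the incumbent lowers its marginal cost in each entered market by $x_i$. This costs
\[
 \frac\chi2\sum_ix_i^2+\frac\gamma2\Bigl(\sum_ix_i\Bigr)^2\quad\text{(shared)},
 \qquad\text{or}\qquad
 \frac{\chi+\gamma}2\sum_ix_i^2\quad\text{(separable)}.
\]
Unentered markets remain monopolies at cost $c_0$. Assume $d=\chi-8/9>4/9$. The authority maximizes total surplus. With discount factor $\delta$, the stake is $M=\delta nA^2$. Define $u_j(\gamma)=4/[9(d+j\gamma)]$ and the functions
\begin{equation}
 B=\frac{(1-u)^2}9,\qquad \ell=\frac{5-8u}{36},\qquad
 \omega=\frac5{72}+\frac{2u}9+\frac{u^2}6.
 \label{eq:cournot}
\end{equation}

\begin{lemma}
\label{lem:cournot}
Assumption \ref{ass:later} holds under separable costs for any market sizes. It holds under shared costs if the response to full entry is interior and, at every belief, the entrant chooses between all markets and none. If every $\alpha_i=1$, it holds under both technologies, with
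\begin{equation}
 P(m)=F(m),\qquad w(m,\gamma)=\omega(\gamma)F(m)-\int_0^mz\,\dd F(z),
 \label{eq:Pw}
\end{equation}
and with \eqref{eq:cournot} evaluated at $u_1$ under separable costs and at $u_n$ under shared costs.
\end{lemma}

\begin{proof}
For $x_i<A_i$, operating profits are $(A_i+2x_i)^2/9$ for the incumbent and $(A_i-x_i)^2/9$ for the entrant. Consumer surplus is $(2A_i+x_i)^2/18$. At $x_i=A_i$ the incumbent's operating profit has a concave kink, beyond which it is $(A_i+x_i)^2/4$. Since $\chi>8/9$, its objective is strictly concave, as in Lemma 1 of \citet{kl2025}. The first-order conditions give $x_i=A_iu_1$ under separable costs, and $x_i=A_iu_j$ under shared costs when $j$ equal markets are entered. Substitution shows that the entrant's profit, the incumbent's loss, and the surplus gain before setup costs in market $i$ are $A_i^2$ times the expressions in \eqref{eq:cournot}.

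Under separable costs, market $i$ is entered when $z\leq\alpha_i^2m$. Hence
\[
 P(m)=\frac1n\sum_i\alpha_i^2F(\alpha_i^2m),\qquad
 w(m,\gamma)=\omega(\gamma)P(m)-\frac1n\sum_i\int_0^{\alpha_i^2m}z\,\dd F(z).
\]
Under shared costs with all-or-nothing entry, let $B$, $\ell$, and $\omega$ be the full-entry totals divided by $nA^2$. Then \eqref{eq:Pw} holds. In both cases investment falls with $\gamma$, so $B$ is strictly increasing, and the required smoothness follows from that of $f$. Finally, with equal markets and shared costs, profit per market rises with the number entered. If any scope is profitable, full scope is therefore best.
\end{proof}

The lemma covers the economies constructed for Theorem 1 of \citet{kl2025}. In the early market, of size $A_P$, we let the incumbent choose any cost reduction $y\in[0,A_P]$, and the evidence is $e=y$. With $b=4A_P/9$, the same Cournot formulas give
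\begin{equation}
 g(y,\gamma)=by-\frac{d+\gamma}2y^2,\qquad h(y,\gamma)=g(y,\gamma)+\frac{y^2}6.
 \label{eq:early}
\end{equation}
Without reputational concerns, the incumbent invests $b/(d+\gamma)$, which is socially too little. Assumption \ref{ass:nondegenerate} holds. Indeed, for small $\varepsilon>0$ the fine $-\varepsilon y$ induces investment $(b+\varepsilon\ell)/(d+\gamma)$, which is strictly decreasing in $\gamma$. The fine and $B$ then both increase with $\gamma$.

\section{Reputation and disclosure}
\label{sec:reputation}

We return to the general model and maintain Assumption \ref{ass:later}. This section takes a scheme as given and asks how cheaply records can reproduce it.

\subsection{The price of incentives}

Put $\bar P=P(\bar m)$, $\kappa=\E w_m(\bar m,\theta)$, and
\begin{align}
 \lambda(\theta)&=\frac{w_m(\bar m,\theta)-\kappa}{P'(\bar m)},\qquad
 D(m)=(m-\bar m)[P(m)-\bar P],\label{eq:lambda}\\
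 c(m,\theta)&=\kappa(m-\bar m)+\lambda(\theta)[P(m)-\bar P]-[w(m,\theta)-w(\bar m,\theta)].
 \label{eq:c}
\end{align}
The weight $\lambda$ has mean zero. It measures how much more valuable entry is against type $\theta$ than against the average type. The function $c$ is the remaining cost of moving the entrant's belief. For a belief $\nu$ under which $B$ has mean $m_\nu$, write $c(\nu)=\int c(m_\nu,\theta)\,\dd\nu$. The \emph{price of incentives} is
\begin{equation}
 p^*=\inf_{\nu:\,m_\nu\neq\bar m}p(\nu),\qquad p(\nu)=\frac{c(\nu)}{D(m_\nu)}.
 \label{eq:price}
\end{equation}

Both $c$ and $c_m$ vanish at $\bar m$, so $c(m,\theta)=O((m-\bar m)^2)$ uniformly in $\theta$. Since $D(m)\geq(m-\bar m)^2\min P'$, the price is finite. It may be negative. The ratio $p(\nu)$ is weakly continuous where it is defined. By full support, beliefs with a bounded density relative to $\mu$ are weakly dense, so they suffice in \eqref{eq:price}.

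\begin{lemma}
\label{lem:identity}
For any policy, the implicit fine $t(\xi)=M\int[P(m_s)-\bar P]\,\pi(\dd s\mid\xi)$ makes $(\sigma,t)$ incentive compatible, and
\begin{equation}
 S=M\,\E D(m_s)\geq0,\qquad
 \mathcal W=\E h+\Cov(\lambda,t)-M\,\E c(\nu_s).
 \label{eq:identity}
\end{equation}
Moreover, $M\,\E c(\nu_s)\geq p^*S$.
\end{lemma}

\begin{proof}
At every file, the incumbent's expected later loss is $\ell(\theta)[M\bar P+t(\xi)]$. The policy and the scheme thus give the same incentives. The record is independent of the type given the file, so
\[
 S=M\,\E\bigl[(B-\bar m)(P(m_s)-\bar P)\bigr],\qquad
 \Cov(\lambda,t)=M\,\E\bigl[\lambda\,(P(m_s)-\bar P)\bigr].
\]
Conditioning on $s$ in the first expression gives $S=M\E D(m_s)$. Substituting \eqref{eq:c} into \eqref{eq:welfare} and using $\E m_s=\bar m$ gives the welfare formula. Finally, $c(\nu)\geq p^*D(m_\nu)$ for every belief, with both sides zero when $m_\nu=\bar m$.
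\end{proof}

The first two welfare terms in \eqref{eq:identity} depend only on the scheme. The last is the cost of producing the fine through records.

\subsection{Three records}

The bound $p^*S$ values all covariance at the cheapest posterior. That posterior may be concentrated on a few extreme types, whereas the fine must give the right incentive to every type. The next result shows that the two requirements can be met together.

\begin{proposition}
\label{prop:three}
Let $(\sigma,t)$ be incentive compatible with $S>0$. Let $\nu$ have a bounded density $k$ relative to $\mu$, with $m_\nu\neq\bar m$. For all sufficiently large $M$, there is a policy with the same $\sigma$ and three records, each of positive probability, whose implicit fine equals $t$ plus a constant at every file, and for which
\[
 M\,\E c(\nu_s)=p(\nu)S+O(1/M).
\]
One record has probability $O(1/M)$ and posterior $\nu$. The other two have posterior means within $O(1/M)$ of $\bar m$.
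\end{proposition}

\begin{proof}
Normalize $\E t=0$. Put $m_*=m_\nu$ and $\bar a=2S/D(m_*)$. With $\|\cdot\|$ denoting the supremum norm, fix
\[
 L=\frac{2\bigl[\|t\|+\bar a\|k-1\|(\max P-\min P)\bigr]}{\min P'}.
\]
We first choose target probabilities and means for the records $*$, $+$, and $-$. For $a\in[0,\bar a]$, set
\[
 q_*=\frac aM,\qquad q_\pm=\frac{1-q_*}2,\qquad
 m_\pm=\bar m-\frac{q_*(m_*-\bar m)}{1-q_*}\pm\frac LM.
\]
Then $\sum_sq_sm_s=\bar m$, and $m_\pm\in I$ for large $M$. The quantity $M\sum_sq_sD(m_s)$ is continuous in $a$ and equals $aD(m_*)+O(1/M)$ uniformly. For large $M$, it is below $S$ at $a=0$ and above $S$ at $a=\bar a$. Choose $a$ so that
\begin{equation}
 M\sum_sq_sD(m_s)=S.
 \label{eq:match}
\end{equation}
Thus $a=S/D(m_*)+O(1/M)$.

Next define the publication rule. Write $P_s=P(m_s)$ and set $\pi_*(\xi)=q_*k(\hat\theta)$. Determine $\pi_\pm(\xi)$ from
\begin{equation}
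 \sum_s\pi_s(\xi)=1,\qquad
 \sum_s\pi_s(\xi)P_s=\sum_sq_sP_s+\frac{t(\xi)}M.
 \label{eq:system}
\end{equation}
Since $P_+>P_-$, the solution is unique, and
\begin{equation}
 \pi_+(\xi)-q_+=\frac{t(\xi)-a[k(\hat\theta)-1](P_*-P_-)}{M(P_+-P_-)}.
 \label{eq:plus}
\end{equation}
The denominator is at least $2L\min P'$, so $|\pi_+-q_+|\leq1/4$ at every file. Since $q_+\to1/2$ and $\pi_*\to0$ uniformly, the three numbers are probabilities for large $M$.

We now verify Bayes' rule under truthful and obedient play. Record $*$ has probability $q_*$ and posterior $\nu$. Taking expectations in \eqref{eq:plus} gives $\E\pi_+=q_+$, and hence $\E\pi_-=q_-$. Let $X_s=\E[(B-\bar m)\pi_s]$. Multiplying \eqref{eq:system} by $B-\bar m$ and taking expectations gives
\[
 \sum_sX_s=0,\qquad \sum_sX_sP_s=\frac SM,
\]
while $X_*=q_*(m_*-\bar m)$. By \eqref{eq:match}, the numbers $q_s(m_s-\bar m)$ satisfy the same three equations. The solution is unique because $P_+\neq P_-$. Hence the posterior mean after each record $s$ is exactly $m_s$.

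By \eqref{eq:system}, the implicit fine is $t$ plus a constant, including at files reached by deviations. Truthful and obedient play is therefore optimal. Finally, $c(\nu_\pm)=O(1/M^2)$, so $M\E c(\nu_s)=ac(\nu)+O(1/M)=p(\nu)S+O(1/M)$.
\end{proof}

Equation \eqref{eq:plus} displays the division of tasks. The common records cancel the incentive created by the rare record and put the desired fine in its place. Incentives are reproduced exactly, and no belief off the equilibrium path is used.

\section{Disclosure and welfare}
\label{sec:policy}

\subsection{The value of unrestricted disclosure}

Evaluate a scheme by
\begin{equation}
 J(\sigma,t)=\E h(y,\theta)+\Cov(\lambda-p^*B,\,t),
 \label{eq:J}
\end{equation}
and let $V$ be the supremum of $J$ over incentive-compatible schemes with $S\geq0$. This problem contains no records or posterior beliefs. It is a mechanism design problem with money, type-dependent welfare weights, and one linear constraint.

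\begin{theorem}
\label{thm:main}
Maintain Assumptions \ref{ass:later} and \ref{ass:nondegenerate}.
\begin{enumerate}[label=(\roman*)]
\item For every stake $M$, $V_M\leq V$.
\item The value $V_M$ is nondecreasing and tends to $V$ as $M\to\infty$, including when $V=\infty$. The limit is the same if policies are restricted to three records, each published with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:identity}, every policy induces an incentive-compatible scheme with $S\geq0$, and
\begin{equation}
 \mathcal W=J(\sigma,t)-M\,\E\bigl[c(\nu_s)-p^*D(m_s)\bigr]\leq J(\sigma,t)\leq V.
 \label{eq:gap}
\end{equation}
This proves (i). At a stake $M'>M$, the authority can publish the original record with probability $M/M'$ and an empty record otherwise. The implicit fine and welfare are unchanged, which proves monotonicity.

Fix $v<V$ and an incentive-compatible scheme with $S\geq0$ and $J>v$. Let the authority use the scheme in Assumption \ref{ass:nondegenerate} instead with a small probability, independently of the report, and state the outcome of this lottery in its message. Truthful and obedient play is optimal in each branch, so it is optimal in the mixture. Both $S$ and $J$ are affine in the mixing probability. We thus obtain $S>0$ and $J>v$. Choose $\nu$ with a bounded density and $[p(\nu)-p^*]S<J-v$. Proposition \ref{prop:three} gives three-record policies whose welfare tends to $J-[p(\nu)-p^*]S>v$.
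\end{proof}

\subsection{Optimal investment}

For the rest of this section we specialize to the following economy.

\begin{assumption}
\label{ass:cournot}
In the economy of Section \ref{sec:response}, every $\alpha_i=1$. The type has a positive, continuously differentiable density $\varphi$ on $[\gamma_0,\gamma_1]$. Response costs satisfy $d\geq2$ and $d+n\gamma_0\geq n+1$.
\end{assumption}

Let $j=1$ under separable costs and $j=n$ under shared costs, and write $u=u_j$. Then $u\leq4/[9(j+1)]$, $u'=-9ju^2/4$, and $\ell'=ju^2/2$. It follows that $(d+\gamma)\ell'\leq2ju/9<\ell$. This gives single crossing:
\begin{equation}
 \frac{\partial}{\partial\gamma}\frac{g_y(y,\gamma)}{\ell(\gamma)}
 =-\frac{y[\ell-(d+\gamma)\ell']+b\ell'}{\ell^2}<0.
 \label{eq:crossing}
\end{equation}
With $\bar\omega=\E\omega$, equation \eqref{eq:Pw} gives $\lambda=\omega-\bar\omega$. The cost $c$ does not depend on the type, so $p^*$ is the infimum over $m\in I\setminus\{\bar m\}$ of
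\begin{equation}
 p(m)=\frac{\int_{\bar m}^m(z-\bar m)\,\dd F(z)
 -(\bar\omega-\bar m)[F(m)-F(\bar m)-f(\bar m)(m-\bar m)]}
 {(m-\bar m)[F(m)-F(\bar m)]}.
 \label{eq:cournotprice}
\end{equation}
For uniform $F$, this expression is identically $1/2$. Define
\begin{equation}
 \psi=\omega-p^*B,\qquad
 K(\gamma)=\frac1{\ell(\gamma)}\int_{\gamma_0}^\gamma(\psi-\E\psi)\varphi,\qquad
 \beta=\frac{\varphi/3-K}{\varphi+K'}.
 \label{eq:K}
\end{equation}
The function $K$ vanishes at both endpoints. The next lemma shows that it is the welfare cost of a marginal incentive at type $\gamma$.

\begin{lemma}
\label{lem:implement}
Under Assumption \ref{ass:cournot}, let $y(\gamma)$ be continuously differentiable, with $y'<0$ and $b/(d+\gamma)<y(\gamma)\leq A_P$. There is a bounded nondecreasing reward $R\geq0$, equal to zero below $y(\gamma_1)$, such that the fine $-R(y)$ implements this schedule. The scheme has $S>0$ and
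\begin{equation}
 J=\E h-\int_{\gamma_0}^{\gamma_1}K(\gamma)\,g_y(y(\gamma),\gamma)\,y'(\gamma)\,\dd\gamma,
 \qquad g_y\,y'>0.
 \label{eq:loss}
\end{equation}
\end{lemma}

\begin{proof}
Let $\underline y=y(\gamma_1)$ and $\overline y=y(\gamma_0)$, and let $\hat\gamma$ be the inverse schedule. Set $R=0$ below $\underline y$ and keep $R$ constant from $\overline y$ onward. On $[\underline y,\overline y]$, set
\[
 R(\underline y)=\frac{\max_xg(x,\gamma_1)-g(\underline y,\gamma_1)}{\ell(\gamma_1)},\qquad
 R'(x)=-\frac{g_y(x,\hat\gamma(x))}{\ell(\hat\gamma(x))}>0.
\]
Type $\gamma$ maximizes $g(x,\gamma)/\ell(\gamma)+R(x)$. By \eqref{eq:crossing}, this function rises on $[\underline y,y(\gamma)]$ and falls on $[y(\gamma),\overline y]$. It also falls above $\overline y$, which exceeds every type's private optimum. Type $\gamma_1$ weakly prefers $\underline y$ to any lower action, and by \eqref{eq:crossing} so does every other type.

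The fine paid, $T(\gamma)=-R(y(\gamma))$, has derivative $g_yy'/\ell>0$. Since $B$ is strictly increasing, $S>0$. Integration by parts gives $\Cov(\psi,T)=\int(\ell K)'T=-\int Kg_yy'$.
\end{proof}

Call the economy \emph{regular} if $\varphi+K'>0$, $0<\beta<1$, and $\beta'<1$ on $[\gamma_0,\gamma_1]$. These conditions exclude bunching and make the desired investment interior and higher than the private optimum. Appendix \ref{app:regular} verifies them under both technologies when setup costs are uniform and types are uniform on an interval of length at most one.

\begin{proposition}
\label{prop:investment}
In a regular economy satisfying Assumption \ref{ass:cournot}, the problem with fines is solved by
\begin{equation}
 y^*(\gamma)=\frac b{d+\gamma-\beta(\gamma)},\qquad\text{with}\qquad
 V=\frac{b^2}2\int_{\gamma_0}^{\gamma_1}\frac{\varphi+K'}{d+\gamma-\beta}\,\dd\gamma.
 \label{eq:ystar}
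\end{equation}
Let $S^*>0$ be the covariance of the scheme implementing $y^*$ in Lemma \ref{lem:implement}. Along any sequence of stakes and policies with $\mathcal W\to V$, investment converges to $y^*(\gamma)$ in mean square and $S\to S^*$.
\end{proposition}

\begin{proof}
Take any incentive-compatible scheme, possibly with random recommendations. Write $\E_\gamma$ for the expectation under type $\gamma$'s truthful and obedient play, and put $U(\gamma)=\E_\gamma[g/\ell-t]$. Since $e=y$, each type can reproduce any other type's distribution of actions and fines. The derivative of $g/\ell$ in $\gamma$ is bounded. By the envelope theorem \citep{milgromsegal2002}, $U$ is Lipschitz and, almost everywhere,
\[
 U'(\gamma)=-\E_\gamma\left[\frac{y^2}{2\ell}+\frac{g\ell'}{\ell^2}\right].
\]
Integrating by parts,
\begin{equation}
 \Cov(\psi,t)=\int(\ell K)'\left(\frac{\E_\gamma g}\ell-U\right)\dd\gamma
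 =\int\E_\gamma\left[K'g-K\frac{y^2}2\right]\dd\gamma.
 \label{eq:envelope}
\end{equation}
Adding $\E h$ gives
\[
 J=\int(\varphi+K')\,\E_\gamma\left[by-\frac{d+\gamma-\beta}2y^2\right]\dd\gamma.
\]
This equals the expression for $V$ in \eqref{eq:ystar} minus
\[
 \frac12\int(\varphi+K')(d+\gamma-\beta)\,\E_\gamma(y-y^*)^2\,\dd\gamma.
\]
By regularity the weight in this integral is bounded away from zero, and $y^*$ satisfies the conditions of Lemma \ref{lem:implement}. Hence $y^*$ is optimal.

If $\mathcal W\to V$, then $J\to V$ by \eqref{eq:gap}, which gives mean-square convergence. The derivation of \eqref{eq:envelope} also applies with $B$ in place of $\psi$. It expresses $S$ as an integral of $\E_\gamma y$ and $\E_\gamma y^2$ with bounded weights, so $S\to S^*$.
\end{proof}

The incumbent acts as though its cost coefficient were subsidized by $\beta(\gamma)$. A subsidy of $1/3$ would give first-best investment. The terms in $K$ adjust it for the effect of the record on later entry.

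\subsection{The form of the optimal record}

A \emph{publication lottery} publishes the action with a fixed probability and an empty record otherwise. This is the conduct instrument of \citet{kl2025}. We also use their family of setup-cost distributions, $F_\varepsilon(z)=(1-\varepsilon)z/Z+\varepsilon(z/Z)^2$.

\begin{proposition}
\label{prop:records}
Maintain Assumption \ref{ass:cournot}, and suppose the economy is regular when setup costs are uniform.
\begin{enumerate}[label=(\roman*)]
\item Let setup costs be uniform, let $R$ implement $y^*$ as in Lemma \ref{lem:implement}, and put
\[
 \bar R=\E R(y^*(\gamma)),\qquad R_M=\bar R+\frac{MS^*}{Z\bar R},\qquad
 M_0=\frac{Z\bar R(\max R-\bar R)}{S^*}.
\]
For every $M\geq M_0$, $V_M=V$. An optimal policy commends the incumbent with probability $R(y)/R_M$ and publishes nothing else.
\item Let setup costs follow $F_\varepsilon$, with $\varepsilon\neq0$ sufficiently small. The cheapest posterior is concentrated on $\gamma_0$ if $\varepsilon>0$ and on $\gamma_1$ if $\varepsilon<0$. Welfare under two-record policies and under publication lotteries is bounded away from $V$, uniformly in the stake.
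\end{enumerate}
\end{proposition}

\begin{proof}
For (i), $M\geq M_0$ is equivalent to $R_M\geq\max R$. Under $y^*$, a commendation has probability $q=\bar R/R_M\in(0,1)$, and its covariance with $B$ is $-S^*/R_M$. Relative to no commendation, it lowers the posterior mean by
\[
 \frac{S^*/R_M}{q(1-q)}=\frac{ZR_M}M.
\]
It thus lowers entry by $R_M/M$. The implicit fine is a constant minus $R(y)$, so $y^*$ is an equilibrium. Since $c=D/2$, equation \eqref{eq:gap} gives $\mathcal W=J=V$.

For (ii), write $\bar f=f(\bar m)$ and $f'=2\varepsilon/Z^2$. Equation \eqref{eq:cournotprice} becomes
\[
 p(m)=\frac{\bar f-(\bar\omega-\bar m)f'+\tfrac23f'(m-\bar m)}{2\bar f+f'(m-\bar m)}.
\]
Its derivative has the sign of $f'[\bar f/3+(\bar\omega-\bar m)f']$, which is the sign of $\varepsilon$ when $|\varepsilon|$ is small. Its unique minimizer $m^\circ$ is therefore the stated endpoint of $I$. As $\varepsilon\to0$, $p^*\to1/2$, so regularity persists.

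Suppose $\mathcal W\to V$ along some sequence. Proposition \ref{prop:investment} gives $M\E D(m_s)\to S^*>0$, and \eqref{eq:gap} then implies
\begin{equation}
 \frac{\E[p(m_s)D(m_s)]}{\E D(m_s)}\longrightarrow p^*.
 \label{eq:average}
\end{equation}

With two records, one of them must have $m_s\to m^\circ$. Let $k$ be its posterior density relative to $\mu$. The expected fine $T(\gamma)=\E_\gamma t$ is affine in the probability of that record, so $T=a k+\text{constant}$ for some $a$. Since $S=a(m_s-\bar m)$, the coefficient $a$ has a nonzero limit. The prior is atomless and $B$ is strictly increasing, so $m_s\to m^\circ$ forces $\operatorname{ess\,sup}k\to\infty$, while $\E k=1$. The range of $T$ thus diverges. But incentive compatibility gives $T(\gamma)-T(\gamma')\leq2\max|g|/\min\ell$, a contradiction.

Under a publication lottery, the empty record has $D=0$, and a published action has posterior mean $\E[B\mid y]$. The profit $B(\gamma)$ is a Lipschitz function of $y^*(\gamma)$, and $y\to y^*(\gamma)$ in mean square. Hence $\E[B\mid y]\to B$ in mean square. The ratio in \eqref{eq:average} then tends to $\E[p(B)D(B)]/\E D(B)>p^*$, again a contradiction.
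\end{proof}

Part (ii) shows that the number three in Theorem \ref{thm:main} cannot be lowered.

\subsection{When shared resources lower the value of disclosure}

Without disclosure, \eqref{eq:welfare} equals $\E h(b/(d+\gamma),\gamma)$ under both technologies. Comparing their values $V_M$ therefore compares their gains from optimal disclosure.

\begin{theorem}
\label{thm:ranking}
Maintain Assumption \ref{ass:cournot} and uniform setup costs. Suppose both matched economies are regular and $M$ is at least the larger of their thresholds $M_0$.
\begin{enumerate}[label=(\roman*)]
\item If congestion is weak, in the sense that $(d+n\gamma_1)^3\leq n(d+\gamma_1)^3$, then $V_M^{\mathrm{sh}}<V_M^{\mathrm{sep}}$.
\item If congestion is strong, in the sense that $\sqrt n\,\gamma_0\geq d$, then $V_M^{\mathrm{sh}}>V_M^{\mathrm{sep}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Index the technologies by $j\in\{1,n\}$. With $p^*=1/2$,
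\[
 \psi_j=\frac1{72}+\frac{u_j}3+\frac{u_j^2}9,\qquad
 \psi_j'=-\frac{j u_j^2(3+2u_j)}4<0.
\]
Let $\Phi$ be the type distribution function. Changing the order of integration in \eqref{eq:K} gives
\[
 K_j(\gamma)=\int_{\gamma_0}^{\gamma_1}
 \bigl[\Phi(\min\{\gamma,\gamma'\})-\Phi(\gamma)\Phi(\gamma')\bigr]
 \frac{|\psi_j'(\gamma')|}{\ell_j(\gamma)}\,\dd\gamma'.
\]
The bracket is positive in the interior. Put $\rho(\gamma)=u_n/u_1=(d+\gamma)/(d+n\gamma)$, which is decreasing and below one. The ratio of the shared integrand to the separable integrand is
\[
 n\rho(\gamma')^2\cdot\frac{3+2u_n(\gamma')}{3+2u_1(\gamma')}\cdot\frac{5-8u_1(\gamma)}{5-8u_n(\gamma)}.
\]
Both fractions are below one. Since $u_1\leq2/9$, they are at least $1-\frac4{31}[1-\rho(\gamma_1)]$ and $1-\frac{16}{29}[1-\rho(\gamma_1)]$, respectively. Their product exceeds $\rho(\gamma_1)$ because $4/31+16/29<1$. Thus, at every interior type,
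\begin{equation}
 n\rho(\gamma_1)^3<\frac{K_n(\gamma)}{K_1(\gamma)}<n\rho(\gamma_0)^2.
 \label{eq:ratio}
\end{equation}

In case (i), $K_n>K_1$. Lemma \ref{lem:implement} implements the shared optimum in the separable economy, where \eqref{eq:loss} gives it a strictly higher value. Hence $V^{\mathrm{sep}}>V^{\mathrm{sh}}$. The condition in (ii) is equivalent to $n\rho(\gamma_0)^2\leq1$. Then $K_n<K_1$, and the argument applies with the roles exchanged. Proposition \ref{prop:records}(i) gives $V_M=V$ in both economies.
\end{proof}

For example, take $n=2$ and $d=3$. Types uniform on $[1/2,1]$ fall under (i), and types uniform on $[3,4]$ fall under (ii).

When congestion is very weak, sharing makes later outcomes about $n$ times as sensitive to the type. The return to reputation is proportional to this sensitivity, but the allocation loss is proportional to its square. A given incentive therefore costs about $n$ times as much, as \eqref{eq:ratio} confirms. The larger return drives the result of \citet{kl2025}, whose stakes limit how much investment publication can induce. Once the stakes no longer bind, only the higher cost remains.

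\section{Competition implications and limits}
\label{sec:discussion}

First, disclosure design at high stakes separates into two steps. The later markets determine the weights $\lambda$ and the price $p^*$. The authority then chooses conduct as though it could levy fines. In the equal-market Cournot economy, the entire setup-cost distribution affects this choice only through $p^*$.

Second, the desired conduct and the form of the record respond differently to the primitives. A slight tilt of the setup-cost density barely changes optimal investment. Its direction nevertheless determines whether the cheapest rare record identifies the most capable incumbents or the least capable.

Third, an audit can be valuable as a confidential input. Suppose the evidence reveals the type and $\lambda$ is not affine in $B$. Let the fine be a positive multiple of the residual from regressing $\lambda$ on $B$, evaluated at the audited type, and recommend privately optimal conduct. This scheme has $S=0$, and $J$ grows without bound with the multiple. The fine $B(\theta)$ verifies Assumption \ref{ass:nondegenerate}, so $V_M\to\infty$. By \eqref{eq:cournot}, this applies to the equal-market economy whenever there are at least three types. It is an instance of the observation of \citet{kcw2025} cited above.

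The results have several limits. The authority commits to its rule, incurs no administrative cost, and selects the equilibrium. We do not prove uniqueness of equilibrium. The entrant has no other source of information and is not screened by the authority. At small stakes, Theorem \ref{thm:main} supplies only an upper bound. The closed form requires regularity, and Theorem \ref{thm:ranking} does not rank the technologies at intermediate congestion.

Finally, shared costs with unequal markets can make entry depend on several posterior means. Appendix \ref{app:margins} extends the reduction to the case in which every margin is active at the prior, with a matrix in place of the covariance. It does not cover a partial launch that is chosen after some records but never at the prior.

\appendix
\numberwithin{proposition}{section}
\numberwithin{lemma}{section}

\section{Regularity with uniform types}
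\label{app:regular}

\begin{lemma}
Under Assumption \ref{ass:cournot}, suppose setup costs are uniform and types are uniform with $\gamma_1-\gamma_0\leq1$. Then both matched economies are regular.
\end{lemma}

\begin{proof}
The bound $u\leq4/[9(j+1)]$ gives $u\leq2/9$, $ju\leq4/9$, and $ju^2\leq4/81$. Hence
\[
 \ell\geq\frac{29}{324},\qquad \ell'\leq\frac2{81},\qquad
 |\ell''|=\frac92ju\,\ell'\leq2\ell',\qquad |\psi'|\leq\frac{31}{729}.
\]
In particular, $\|\psi'\|/\ell<0.48$, $\ell'/\ell<0.28$, and $|\ell''|/\ell<0.56$.

Put $H=K/\varphi$. The function $\ell H$ vanishes at both endpoints and has second derivative $\psi'<0$. Therefore $0\leq\ell H\leq\|\psi'\|/8$ and $|(\ell H)'|\leq\|\psi'\|/2$. The product rule gives, in turn,
\begin{gather*}
 0\leq H\leq0.06,\qquad |H'|\leq0.24+0.06(0.28)<0.26,\\
 |H''|\leq0.48+2(0.26)(0.28)+0.06(0.56)<0.66.
\end{gather*}
Thus $\varphi+K'=\varphi(1+H')>0$, and $\beta=(1/3-H)/(1+H')$ lies in $(0,0.46)$. Finally,
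\[
 |\beta'|=\frac{|H'+\beta H''|}{1+H'}\leq\frac{0.26+0.46(0.66)}{0.74}<1.\qedhere
\]
\end{proof}

\section{Entry scope with several margins}
\label{app:margins}

Let $B$, $\ell$, and $P$ take values in $\mathbb R^N$, and let the incumbent's loss be $M\ell(\theta)\cdot P(m)$. Assume that $B$, $\ell$, $P$, and $w$ are continuous and that the convex hull $I$ of $B(\Theta)$ has nonempty interior. Then $\bar m$ is interior. Near $\bar m$, assume that $P'$ and $w_m$ exist, are continuous, and are Lipschitz in $m$ uniformly in $\theta$. Assume also that the Jacobian $P'(\bar m)$ is invertible.

Define $\lambda$ by $P'(\bar m)^\top\lambda=w_m(\bar m,\theta)-\kappa$, and read the products in \eqref{eq:c} as inner products. Fines are now vectors, and
\[
 D(m)=(m-\bar m)[P(m)-\bar P]^\top,\qquad S=\E[(B-\bar m)t^\top].
\]
Let $\mathcal C$ be the convex cone generated by $D(I)$. For $S\in\mathcal C$, define
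\[
 \Gamma(S)=\inf\Bigl\{\sum_ia_ic(\nu_i):\ a_i\geq0,\ \sum_ia_iD(m_{\nu_i})=S\Bigr\}\in[-\infty,\infty),
\]
where the sums are finite. Under Assumption \ref{ass:later}, this is $p^*S$.

\begin{proposition}
\label{prop:margins}
Under these conditions, suppose some incentive-compatible scheme has $S$ in the relative interior of $\mathcal C$. Then $V_M$ is nondecreasing and tends to the supremum of $\E h+\E[\lambda\cdot t]-\Gamma(S)$ over incentive-compatible schemes with $S\in\mathcal C$.
\end{proposition}

\begin{proof}
The identities \eqref{eq:identity} and the monotonicity argument are unchanged. The mean of a bounded random vector lies in the convex hull of its values. Applying this to $(D(m_s),c(\nu_s))$ gives $S\in\mathcal C$ and $M\E c(\nu_s)\geq\Gamma(S)$, which proves the upper bound.

For the converse, take an incentive-compatible scheme and a finite representation of its $S$. Let $\mathcal H$ be the span of $\mathcal C$. A relative interior point of $\mathcal C$ has a representation with positive weights whose matrices span $\mathcal H$: subtract small multiples of spanning generators and represent the remainder. Mix in the scheme from the hypothesis with a small probability. Then approximate each belief by one with a bounded density, adjusting the weights slightly to preserve $S$. With an arbitrarily small change in value, we may thus assume
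\[
 S=\sum_ia_i^0D(m_i),\qquad a_i^0>0,
\]
where the $D(m_i)$ span $\mathcal H$ and $m_i$ is the mean under a belief $\nu_i$ with bounded density $k_i$. Normalize $\E t=0$.

Fix affinely independent vectors $\zeta_0,\dots,\zeta_N$ that sum to zero, and a number $L>0$. For $a$ in a small closed ball around $a^0$, give rare record $i$ the target probability $q_i=a_i/M$. Divide the remaining probability equally among common records $v=0,\dots,N$, with target means $\hat m+L\zeta_v/M$. Choose $\hat m=\bar m+O(1/M)$ to make the overall mean $\bar m$. Then
\[
 M\sum_sq_sD(m_s)=\sum_ia_iD(m_i)+\mathcal E_M(a),
\]
where $\mathcal E_M(a)\in\mathcal H$ is continuous and uniformly $O(1/M)$. Let $\mathcal T$ be a linear right inverse of $a\mapsto\sum_ia_iD(m_i)$. For large $M$, Brouwer's theorem gives a fixed point of $a\mapsto a^0-\mathcal T\mathcal E_M(a)$. At this point \eqref{eq:match} holds and $a=a^0+O(1/M)$.

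Set $\pi_i=q_ik_i(\hat\theta)$ and determine the common probabilities from \eqref{eq:system}. With $\Delta_v=\pi_v-q_v$, these equations read
\begin{align*}
 \sum_v\Delta_v&=-\frac1M\sum_ia_i(k_i-1),\\
 \sum_v\Delta_v\frac ML[P_v-P(\hat m)]&=\frac1L\Bigl\{t-\sum_ia_i(k_i-1)[P_i-P(\hat m)]\Bigr\}.
\end{align*}
The coefficient vectors tend to $P'(\bar m)\zeta_v$, which are affinely independent. For large $M$ the system is nonsingular, and $|\Delta_v|\leq C/L+o(1)$ at every file, with $C$ independent of $L$. Choosing $L$ large and then $M$ large makes every $\pi_v$ positive.

As in Proposition \ref{prop:three}, the numbers $\E\pi_v$ and $q_v$ solve the same nonsingular system. By \eqref{eq:match}, so do $\E[(B-\bar m)\pi_v]$ and $q_v(m_v-\bar m)$, coordinate by coordinate. The target means are therefore the Bayesian ones. The implicit fine is $t$ plus a constant, and $M\E c(\nu_s)\to\sum_ia_i^0c(\nu_i)$.
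\end{proof}

The proposition applies to the shared-cost economy of Section \ref{sec:response} with two unequal markets, an interval of types, and interior responses. The larger market is the preferred single market. Let $B$ list the entrant's profit from that market and the increment from adding the other, both divided by $A^2$. Define $\ell$ in the same way from the incumbent's losses, and take $M=\delta A^2$. The vector $P$ lists the probabilities of entering at least one market and of entering both. It equals $(F(m_1),F(m_2))$ when $m_1>m_2$. Otherwise both coordinates equal $F((m_1+m_2)/2)$.

Suppose $Z>\bar m_1>\bar m_2>0$, so that all three scopes are chosen at the prior. The smoothness and invertibility conditions then hold. The one-market and two-market profits are rational functions of $\gamma$ whose only poles are $-d$ and $-d/2$, respectively. They are therefore affinely independent, so $I$ has nonempty interior and $\Var(B)$ is invertible.

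For the remaining hypothesis, take a smooth $\hat B$ with $\hat B(b/(d+\gamma))=B(\gamma)$. Consider fines $\varepsilon Q\hat B(y)$, with the matrix $Q$ in a closed ball. For small $\varepsilon>0$, best replies are unique and continuous in $Q$, and they tend uniformly to $b/(d+\gamma)$ as $\varepsilon\to0$. Hence $S/\varepsilon\to\Var(B)Q^\top$ uniformly. For a large enough ball and small enough $\varepsilon$, Brouwer's theorem gives a $Q$ for which $S/\varepsilon$ equals a prescribed relative interior point of $\mathcal C$.

\begin{thebibliography}{99}

\bibitem[Baron and Myerson(1982)]{baronmyerson1982}
Baron, D. P., and R. B. Myerson (1982). Regulating a monopolist with unknown costs. \emph{Econometrica} 50, 911--930.

\bibitem[Calzolari and Pavan(2006)]{calzolaripavan2006}
Calzolari, G., and A. Pavan (2006). On the optimality of privacy in sequential contracting. \emph{Journal of Economic Theory} 130, 168--204.

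\bibitem[Corrao and Dai(2023)]{corraodai2023}
Corrao, R., and Y. Dai (2023). The bounds of mediated communication. Working paper.

\bibitem[Doval and Smolin(2024)]{dovalsmolin2024}
Doval, L., and A. Smolin (2024). Persuasion and welfare. \emph{Journal of Political Economy} 132. arXiv:2109.03061.

\bibitem[Dworczak(2020)]{dworczak2020}
Dworczak, P. (2020). Mechanism design with aftermarkets: Cutoff mechanisms. \emph{Econometrica} 88, 2629--2661.

\bibitem[Hwang and Kirby(2000)]{hwangkirby2000}
Hwang, Y., and A. J. Kirby (2000). Competitive effects of disclosure in a strategic entry model. \emph{Review of Accounting Studies} 5, 57--85.

\bibitem[Khachatryan and Lukyanov(2025)]{kl2025}
Khachatryan, R., and G. Lukyanov (2025). Reputation, disclosure, and the scope of entry. arXiv:2510.21759.

\bibitem[Kolotilin et~al.(2025)]{kcw2025}
Kolotilin, A., R. Corrao, and A. Wolitzky (2025). Persuasion and matching: Optimal productive transport. \emph{Journal of Political Economy} 133.

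\bibitem[Kreps and Wilson(1982)]{krepswilson1982}
Kreps, D. M., and R. Wilson (1982). Reputation and imperfect information. \emph{Journal of Economic Theory} 27, 253--279.

\bibitem[Milgrom and Roberts(1982)]{milgromroberts1982}
Milgrom, P., and J. Roberts (1982). Predation, reputation, and entry deterrence. \emph{Journal of Economic Theory} 27, 280--312.

\bibitem[Milgrom and Segal(2002)]{milgromsegal2002}
Milgrom, P., and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 583--601.

\bibitem[Myerson(1982)]{myerson1982}
Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics} 10, 67--81.

\bibitem[Rayo and Segal(2010)]{rayosegal2010}
Rayo, L., and I. Segal (2010). Optimal information disclosure. \emph{Journal of Political Economy} 118, 949--987.

\bibitem[Saeedi and Shourideh(2026)]{saeedishourideh2026}
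Saeedi, M., and A. Shourideh (2026). Optimal rating design under moral hazard. arXiv:2008.09529, version of August 2026.

\bibitem[Strack and Yang(2024)]{strackyang2024}
Strack, P., and K. H. Yang (2024). Privacy-preserving signals. \emph{Econometrica} 92.

\bibitem[Whitmeyer(2026)]{whitmeyer2026}
Whitmeyer, M. (2026). Labels. arXiv:2606.26064.

\bibitem[Xiao(2026)]{xiao2026}
Xiao, P. (2026). Incentivizing agents through ratings: The value of randomization. arXiv:2407.10525, version of September 2026.

\end{thebibliography}
\end{document}
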